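# Sharp Stability Thresholds for Approximate Message Passing with Independent Measurement Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a fixed number of iterations, approximate message passing (AMP) obeys the same state evolution (SE) on many matrices with independent entries. We show that its long-run stability is not universal, and we locate two thresholds. We consider smooth Lipschitz nonlinearities whose SE converges to a strictly stable fixed point with positive variances. The entries have variance $1/n$ and, after normalization, bounded moments of some order above two. Let $B$ collect the large entries and any corruption confined to $o(n)$ rows and columns, and let $\ell_f,\ell_g$ be the slopes of the nonlinearities at infinity. If $\|B\|\le\beta$ and $\beta^2\ell_f\ell_g<1$, then SE holds simultaneously for all iterations. For asymptotically linear nonlinearities this constant is exact. One entry above the threshold, outside a discrete set of values, destroys SE within $O(\log n)$ iterations with probability bounded away from zero. For the same nonlinearities, a fixed i.i.d. entry law gives stability if and only if its tail is $o(s^{-4})$. For balanced recursions with additive Gaussian noise, including Bayes AMP with a bounded or Bernoulli–Gaussian prior, we also prove a sharp threshold for the mean of the entries. It is the fixed-point form of a criterion predicted by Caltagirone, Krzakala and Zdeborová.

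## I. Introduction

AMP [2] estimates $x_0\in\mathbb R^N$ from
$$y=Ax_0+w,\qquad A\in\mathbb R^{n\times N},\tag{1}$$
using two matrix–vector products per iteration. For Gaussian $A$, its iterates are described by SE [3], [4]. This description extends to many non-Gaussian ensembles [5]–[7]. Nguyen and Kim [1], motivated by the instabilities of AMP, proposed SE for independent entries that need not be identically distributed. Dwivedi and Kim [8] showed that the conditioning step of [1] is invalid for non-Gaussian entries. They proved SE for Lipschitz nonlinearities under uniformly integrable fourth powers.

These theorems fix the number of iterations before letting $n\to\infty$. They cannot detect an instability that starts from a microscopic seed and takes $\log n$ iterations to become visible. Caltagirone *et al.* [9] predicted such an instability, without proof, for entries with nonzero mean. Rangan *et al.* [10] characterized convergence for quadratic problems and gave sufficient conditions for local stability of damped recursions; see also [11]. For Gaussian matrices, SE is known over growing horizons [12], [13], and AMP converges in $\mathbb Z_2$ synchronization at large signal-to-noise ratio [14]. Ivkov and Schramm [15] treat a corrupted small submatrix, with bounds that grow exponentially in the number of iterations.

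This work determines how large the entries, and how large their mean, may be before AMP becomes unstable. We assume smooth Lipschitz nonlinearities, a strictly stable SE fixed point with positive variances, and $2+\alpha$ moments (Section III-A). The contributions are as follows.

- **Large entries.** SE holds uniformly over all iterations when $\|B\|^2\ell_f\ell_g$ stays below a constant less than one and $\|B\|$ is bounded (Theorem 1). The matrix $B$ may be adversarial. For asymptotically linear nonlinearities, a single entry shows that the constant cannot be improved (Theorem 2).
- **Nonzero means.** Let the entries have mean $\theta/\sqrt{nN}$. Balanced recursions are stable if $\theta^2|\mathbb Ef'\,\mathbb Eg'|<1$ (Theorem 1). With additive Gaussian noise and nonzero mean slopes, they are unstable above this value, outside a discrete set of $\theta$ (Theorem 3).
- **Fixed entry laws.** For asymptotically linear nonlinearities and i.i.d. entries $a/\sqrt n$, stability is equivalent to $s^4\,\mathbb P(|a|>s)\to0$ (Theorem 4).

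The two thresholds have a common cause. The Onsager correction cancels the feedback of a disturbance through the bulk of the matrix, so only the direct loop through $B$, or through the mean, remains. We prove this cancellation for worst-case disturbances and for all time.

The proof conditions only on Gaussian matrices, as in [3], [4], and uses no result of [1]. Controlling worst-case directions after conditioning on AMP iterates is an idea of [16]. We split the matrix into a creation part and an annihilation part. This is standard in free probability and appears for AMP in [17]. Our comparison step applies Lindeberg's method to a soft minimum, as in [18], and at an exponential scale, as in [19].

## II. Preliminaries

### A. Empirical Statistics

Vectors of every length carry the inner product $\langle x,y\rangle=\frac1n\sum_l x_ly_l$ and its norm $\|x\|$. For matrices, $\|\cdot\|$ is the operator norm and $\operatorname{tr}=\frac1n\operatorname{Tr}$. The symbol $xy^*$ denotes the map $v\mapsto\langle y,v\rangle x$, and $\Pi_V$ projects onto a set $V$ of coordinates. "With high probability" (w.h.p.) means with probability tending to one.

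We write $\widehat{(x,y)}$ for the empirical law of the pairs $(x_l,y_l)$, and $\mathsf d$ for the quadratic Wasserstein distance. If $\widehat x$ converges in $\mathsf d$, then averages of continuous functions of quadratic growth converge, and
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\max_{|V|\le\epsilon n}\|\Pi_Vx\|=0.\tag{2}$$

### B. Frequently Used Results

**Lemma 1** ([20, Cor. 3.12 and Rem. 3.13]). *Let $X\in\mathbb R^{n\times N}$, $N\asymp n$, have independent centered entries with variances at most $s^2/n$ and moduli at most $s_*$. Then $\mathbb E\|X\|\le C(s+s_*\sqrt{\log n})$.*

Let $\mathcal H=\bigoplus_{m\ge1}(\mathbb C^d\otimes\mathbb C^d)^{\otimes m}$, and let $d\times d$ matrices act on the first factor $\mathbb C^d$. Put $\Omega=d^{-1/2}\sum_i e_i\otimes e_i$ and $\mathsf c\xi=\Omega\otimes\xi$. Then $\mathsf c^*H\mathsf c=d^{-1}\operatorname{Tr}H$ for every matrix $H$. In the state given by $\Omega$, the operator $\mathsf c+\mathsf c^*$ is semicircular and free from the matrices [21]. Norms on $\mathcal H$ therefore dominate norms in the reduced free product.

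**Lemma 2** (Strong asymptotic freeness [22, Sec. 4.2]). *Let $X$ be a $d\times d$ GOE matrix with off-diagonal variance $1/d$. For every $*$-polynomial $Q$ and all $K,\varepsilon>0$, there is $c>0$ such that*
$$\mathbb P\big(\|Q(X,\mathbf H)\|>\|Q(\mathsf c+\mathsf c^*,\mathbf H)\|+\varepsilon\big)\le e^{-cd}$$
*for large $d$ and all deterministic tuples $\mathbf H$ of matrices of norm at most $K$.*

The cited theorem, applied to $Q^*Q$, shows that this probability vanishes along every bounded sequence $\mathbf H$. Gaussian concentration gives the exponential rate, because the norm is Lipschitz in $X$ on $\{\|X\|\le3\}$.

The next lemma detects growth in a perturbed scalar recursion.

**Lemma 3.** *Let $\Lambda_k\ne0$ be bounded, with $\lim_k|\Lambda_k\Lambda_{k+1}|>\Lambda^2$ for some $\Lambda>1$. Put $\pi_1=1$ and $\pi_{k+1}=\Lambda_k\pi_k$. For every $K'\ge1$ there are $\zeta,c>0$ and $k_1$ with the following property. Suppose $|n_k|\le K'\Lambda^{k/2}$ for all $k$, $|\sum_k n_k/\pi_k|\ge1$, $x_1=n_1$, and*
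$$|x_{k+1}-\Lambda_kx_k-n_{k+1}|\le\zeta\max_{i\le k}|x_i|\qquad(k<m).$$
*If $m\ge k_1$, then $|x_m|\ge c\Lambda^{3m/4}$.*

*Proof.* See Appendix E.

## III. Main Results

Let $N=N(n)$ satisfy $n/N\to\rho\in(0,\infty)$. Starting from $q^0$ and $m^{-1}=0$, the general AMP recursion [4] is
$$\begin{aligned}b^t&=Aq^t-\lambda_tm^{t-1},& m^t&=g_t(b^t,w),\\ h^{t+1}&=A^*m^t-\xi_tq^t,& q^{t+1}&=f_{t+1}(h^{t+1},x_0).\end{aligned}\tag{3}$$
Here $\lambda_t=\frac1n\sum_jf_t'(h^t_j,x_{0j})$ and $\xi_t=\frac1n\sum_ig_t'(b^t_i,w_i)$. Primes on functions denote derivatives in the first argument.

### A. Definitions and Assumptions

Conditions 1)–5) are in force throughout.

*1) Measurement matrix.* We take $A=A^\circ+\Xi+\Theta$.

- The entries of $A^\circ$ are independent and centered, with variance $1/n$, and $\sup_{n,i,j}\mathbb E|\sqrt nA^\circ_{ij}|^{2+\alpha}<\infty$ for some $\alpha>0$. Their laws may depend on $n,i,j$.
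- The corruption $\Xi$ has $o(n)$ nonzero rows and $o(n)$ nonzero columns. It may vanish, or depend arbitrarily on $A^\circ$.
- Every entry of $\Theta$ equals $\theta/\sqrt{nN}$.

Set $B^\circ_{ij}=A^\circ_{ij}\mathbf 1\{|A^\circ_{ij}|>1/\log n\}$ and $B=B^\circ+\Xi$.

*2) Data.* The empirical laws of $(q^0,x_0)$ and $w$ converge in $\mathsf d$ to the laws of $(Q_0,X_0)$ and $W$, with $\mathbb EQ_0^2>0$. The data are deterministic. Random data independent of $A^\circ$ are covered by conditioning.

*3) Nonlinearities.* The functions $f_t,f_t',f_t'',g_t,g_t',g_t''$ are Lipschitz on $\mathbb R^2$ with a common constant $L$. We assume $f_t\to f$ and $g_t\to g$ pointwise. These functions and their first two derivatives then converge locally uniformly. Each of $f_t(\cdot,X_0)$ and $g_t(\cdot,W)$ is nonconstant with positive probability.

*4) State evolution.* With $Z\sim\mathcal N(0,1)$ independent of the data, let
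$$\sigma_0^2=\frac{\mathbb EQ_0^2}\rho,\qquad\tau_t^2=\mathbb Eg_t(\sigma_tZ,W)^2,\qquad\sigma_{t+1}^2=\frac{\mathbb Ef_{t+1}(\tau_tZ,X_0)^2}\rho.\tag{4}$$
Expectations of the nonlinearities are always taken at these arguments. We assume $\sigma_t\to\sigma>0$, $\tau_t\to\tau>0$, $\chi<1$ and $|\psi|<1$, where
$$\chi=\frac{\mathbb E[f'^2]\,\mathbb E[g'^2]}\rho,\qquad\psi=\frac{\mathbb E[f'^2+ff'']\,\mathbb E[g'^2+gg'']}\rho.\tag{5}$$
The number $\psi$ is the slope of the limiting SE map. The inequality $\chi<1$ is the de Almeida–Thouless condition of [3].

*5) Balance, required only if $\theta\ne0$.* We assume $\mathbb EQ_0=0$ and $\mathbb Ef_t=\mathbb E[f_tf_t']=\mathbb Eg_t=\mathbb E[g_tg_t']=0$ for all $t$.

The *slope at infinity* $\ell_f$ is the infimum of those $\ell$ for which $|f_t(h,x)|\le\ell|h|+C(1+|x|)$ holds for some $C$ and all large $t$. Put $L_f=\limsup_t\sup|f_t'|$, so that $L_f\ge\ell_f$. Define $\ell_g$ and $L_g$ likewise, and let $\mu=\mathbb Ef'\,\mathbb Eg'$.

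The recursion is *asymptotically linear* if, uniformly in $t$,
$$|f_t(h,x)-c_{2t}h|\le C(1+|x|),\qquad|g_t(b,w)-c_{2t+1}b|\le C(1+|w|),\tag{6}$$
with $c_*=\inf_k|c_k|>0$. In that case $|c_kc_{k+1}|\to\ell_f\ell_g$.

The deviation from SE at iteration $t$ is
$$\Delta_t=\mathsf d\big(\widehat{(b^t,w)},(\sigma_tZ,W)\big)+\mathsf d\big(\widehat{(h^{t+1},x_0)},(\tau_tZ,X_0)\big).$$

### B. Convergence Lemmas

We treat both halves of (3) together. In $\mathbb R^d=\mathbb R^N\oplus\mathbb R^n$, *side $k$* is $\mathbb R^N$ for even $k$ and $\mathbb R^n$ for odd $k$. Its projection is $\Pi_k$. The symbol $\mathbb E_k$ means $\rho^{-1}\mathbb E$ for even $k$ and $\mathbb E$ for odd $k$. Put
$$M(A)=\begin{pmatrix}0&A^*\\A&0\end{pmatrix},\quad(z^{2t},u^{2t},\phi_{2t})=(h^t,q^t,f_t),\quad(z^{2t+1},u^{2t+1},\phi_{2t+1})=(b^t,m^t,g_t).$$
We suppress the data argument of $\phi_k$. Then (3) is the case $M=M(A)$, $F=0$ of the *forced recursion*
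$$z^{k+1}=Mu^k-\omega_ku^{k-1}+F^{k+1},\qquad u^k=\phi_k(z^k),\qquad\omega_k=\tfrac1n\textstyle\sum_l\phi_k'(z^k_l),\tag{7}$$
with $u^0=q^0$ and $u^{-1}=0$.

Let $(Z^k)_{k\ge1}$ be centered Gaussian and independent of the data, with independent even and odd subsequences. Its covariance is $\mathbb EZ^{j+1}Z^{k+1}=\mathbb E_kU^jU^k$ for $j\equiv k\pmod 2$, where $U^0=Q_0$ and $U^k=\phi_k(Z^k)$.

**Lemma 4** ([4]; [23, Thm. 1 and Cor. 2]). *Let the matrix have i.i.d. $\mathcal N(0,1/n)$ entries, and fix $T$. On each side, the joint empirical law of the data and $(z^k)_{k\le T}$ converges in $\mathsf d$, in probability, to that of the limiting data and $(Z^k)_{k\le T}$.*

**Proposition 1.** *There is a matrix $Y$ with independent centered entries of variance $1/n$, with $|\sqrt nY_{ij}|\le2\log n$ and $\mathbb E|\sqrt nY_{ij}|^{2+\alpha}\le C$, such that $\|A^\circ-B^\circ-Y\|\to0$ in probability. W.h.p., $\|Y\|\le C$, and $B^\circ$ has $o(n)$ nonzero entries, at most $C$ in any row or column.*

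*Proof.* See Appendix A.

The difference of two solutions of (7) obeys, apart from the forcing, a linear system
$$\delta^{k+1}=M_kp^k-\omega_kp^{k-1}-\langle v^k,\delta^k\rangle u^{k-1},\qquad p^k=D_k\delta^k.\tag{8}$$
Here $M_k$ maps side $k$ to side $k+1$. The diagonal matrix $D_k$ and the vector $v^k$ live on side $k$, with entries bounded by $L$. We use the following terms.

- The coefficients *along* $(M,z)$ are $M_k=M$, $D_k=\operatorname{diag}\phi_k'(z^k)$ and $v^k=\phi_k''(z^k)$, with $u^k,\omega_k$ as in (7).
- Two coefficient sequences are *$\epsilon$-close* if corresponding components differ by at most $\epsilon$. For $D_k$ we use the vector norm of the diagonal.
- $J_{j,k}$ maps $(\delta^j,p^{j-1})$ to $(\delta^k,p^{k-1})$. The map $\Gamma_{j,k}$ sends $\delta^j$ to $\delta^k$ when $p^{j-1}=0$.
- $\mathbf e_k$ is the constant positive unit vector on side $k$ if $\theta\ne0$. It is zero if $\theta=0$.
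- A *$V$-input* on side $j$ is a vector $x_V+s\mathbf e_j$, where $x_V$ is supported on $V$, $\|x_V\|\le1$ and $|s|\le1$.

The part of a response that can feed back through $B$ or $\Theta$ is measured by
$$[y]_{V,k}=\|\Pi_Vy\|+|\langle\mathbf e_k,D_ky\rangle|.$$

**Proposition 2.** *The AMP iterates $z$ of $Y$ satisfy the conclusion of Lemma 4. Fix $r$ with $r_*:=\max(\chi^{1/4},|\psi|^{1/2})<r<1$. There is $C_0$ such that, for all $\zeta>0$ and $k_0$, some $\epsilon>0$ has the following property. For every $T$, w.h.p., all coefficient sequences $\epsilon$-close to the one along $(M(Y),z)$ satisfy*
$$\|J_{j,k}\|\le C_0r^{k-j},\qquad[\Gamma_{j,k}x]_{V,k}\le\zeta\tag{9}$$
*for $1\le j<k\le\min(j+k_0,T)$, all $|V|\le\epsilon n$ and all $V$-inputs $x$.*

*Proof.* See Appendices B and C.

Because $\epsilon$ does not depend on $T$, these bounds extend to an infinite horizon.

**Proposition 3.** *There are $r<1$ and $C_1$ with the following property. For each $\zeta\in(0,1)$ there are $\epsilon\in(0,\zeta)$ and positive numbers $\kappa_T\to0$ such that a) and b) hold w.h.p. for every large $T$. Let $\bar z^k$ be the AMP iterate of $Y$ for $k\le T$, and put $\bar z^k=\bar z^{k-2}$ for $k>T$. Say that $z$ is* in the tube *at time $k$ if $\|z^k-\bar z^k\|\le\epsilon$.*

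*a) The sequence $\bar z$ solves (7) for $M(Y)$, with forcing of norm at most $\kappa_T$. For every $k$, the empirical law of $\bar z^k$ and the data is within $\kappa_T$ of its SE prediction.*

*b) Let $z,z'$ solve (7) from time $j\ge0$ onward, for the same $M=M(A')$ with $\|A'-Y\|\le\epsilon$. Let $E^i$ be the difference of their forcings. If both are in the tube at times $\max(j-1,1)\le i<k$, then*
$$z^k-z'^k=E^k+\sum_{j<i<k}\Gamma_{i,k}E^i+\iota^k,\qquad\|\Gamma_{i,k}\|\le C_1r^{k-i}.\tag{10}$$
*Here $\|\iota^k\|\le C_1r^{k-j}$, and $\iota^k=0$ if $j=0$. If both are also in the tube at time $k$, then*
$$[\Gamma_{i,k}x]_{V,k}\le\zeta r^{k-i}\tag{11}$$
*for all $|V|\le\epsilon n$ and all $V$-inputs $x$. In (11), $D_k$ is the secant matrix, so $u^k-u'^k=D_k(z^k-z'^k)$.*

*Proof.* See Appendix D.

### C. Stability of the General AMP Algorithm

**Theorem 1** (Below the thresholds). *Fix $\beta\ge0$ and $\varepsilon>0$.*

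*a) For every $\theta$ and every fixed $t$, $\ \mathbb P(\|B\|\le\beta,\ \Delta_t>\varepsilon)\to0$.*

*b) If $\beta^2\ell_f\ell_g<1$ and $\theta^2|\mu|<1$, then*
$$\mathbb P\Big(\|B\|\le\beta,\ \sup_{t\ge0}\Delta_t>\varepsilon\Big)\to0.$$

*c) Suppose $\beta^2L_fL_g<1$ and $\theta^2|\mu|<1$. On $\{\|B\|\le\beta\}$, outside an event of vanishing probability, the iterates converge as $t\to\infty$ at fixed $n$. If $f_t,g_t$ are eventually constant in $t$, the convergence is geometric, with constants independent of $n$.*

Below, a *discrete* set has no accumulation point inside the stated open range.

**Theorem 2** (One large entry). *Let the recursion be asymptotically linear, let $\theta=0$, and suppose $\max_{ij}|A^\circ_{ij}|\to0$ in probability. Let $\Xi$ have a single nonzero entry $\beta$, at a uniform position independent of $A^\circ$. For all $\beta$ with $\beta^2\ell_f\ell_g>1$, outside a discrete set, there are $c,C>0$ such that*
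$$\liminf_{n\to\infty}\mathbb P\Big(\max_{t\le C\log n}\Delta_t\ge c\Big)\ge c.$$

**Theorem 3** (Nonzero mean). *Let $\Xi=0$ and suppose $\max_{ij}|A^\circ_{ij}|\to0$ in probability. Let $g_t(b,w)$ depend only on $b-w$, and let $\mathbb Ef_t'$ and $\mathbb Eg_t'$ be nonzero for every $t$. Let $w$ be i.i.d. $\mathcal N(0,\sigma_W^2)$ with $\sigma_W>0$, independent of $A$. For all $\theta$ with $\theta^2|\mu|>1$, outside a discrete set, there are $c,C>0$ such that*
$$\mathbb P\Big(\max_{t\le C\log n}\Delta_t\ge c\Big)\to1.$$

**Theorem 4** (Fixed entry law). *Let the recursion be asymptotically linear. Let $A=A^\circ$, with $\sqrt nA_{ij}$ i.i.d. copies of a fixed variable $a$. Then $\sup_t\Delta_t\to0$ in probability if and only if $s^4\,\mathbb P(|a|>s)\to0$.*

*Remark 1.* If $\alpha>1$, a union bound shows that w.h.p. no two nonzero entries of $B^\circ$ share a row or column. Then $\|B^\circ\|\le\max|A^\circ_{ij}|$, and the criterion concerns only the largest entry.

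The situation of Theorem 2 also occurs within i.i.d. ensembles with bounded fourth moments. Let each entry equal $\beta$ or $-\beta$ with probability $1/(2nN)$ each, and be Gaussian otherwise, with total variance $1/n$. With probability tending to $1/(2e)$, there is exactly one exceptional entry and it equals $\beta$. Section V-A covers this case. By Theorem 1a), this unstable ensemble obeys SE at every fixed iteration.

*Remark 2 (Bayes AMP).* Let $X_0$ be Bernoulli–Gaussian, or bounded and nonconstant, and let $W\sim\mathcal N(0,\sigma_W^2)$. Bayes AMP for (1), started at the prior mean, has $g_t=b-w$ and $f_{t+1}=\eta_t(x-h)-x$. Here $\eta_t(u)=\mathbb E[X_0\mid X_0+\tau_tZ=u]$. Condition 3) holds, and the orthogonality principle gives balance.

The variances $\tau_t^2$ decrease to a solution of $\tau^2=\sigma_W^2+\operatorname{mmse}(\tau^2)/\rho$. By orthogonality and [24], $\chi=\psi=\operatorname{mmse}'(\tau^2)/\rho\le1$. Equality makes $\sigma_W^2$ a critical value of $s\mapsto s-\operatorname{mmse}(s)/\rho$. By Sard's theorem, condition 4) thus holds for almost every noise level. The thresholds are
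$$\theta_c^2=\frac{\tau^2}{\operatorname{mmse}(\tau^2)},\qquad\beta_c^2=1+\frac{\tau^2}{v}.$$
The second formula is for the Bernoulli–Gaussian prior whose nonzero component has variance $v$. For a bounded prior, $\ell_f=0$ and every finite $\beta$ is allowed. The first formula is the criterion of [9] for the bias, evaluated at the fixed point.

## IV. Proof of Theorem 1

Work on $\{\|B\|\le\beta\}$. Let $V$ be the set of nonzero rows and columns of $B$, so $|V|=o(n)$ w.h.p. The iterates solve (7) with $M=M(A^\circ-B^\circ)$ and
$$F^{k+1}=M(B)\Pi_Vu^k+\theta\langle\mathbf e_k,u^k\rangle\mathbf e_{k+1}.\tag{12}$$
Put $a_k=\|\Pi_Vu^k\|$, $a_k'=|\langle\mathbf e_k,u^k\rangle|$ and $a_k^{\max}=\max_{i\le k}(a_i+a_i')$.

### A. Step 1: Finitely Many Iterations

For the iterates of $Y$, the quantities $a_k$ and $a_k'$ tend to zero at each fixed $k$. This follows from Proposition 2, (2) and balance. Also $\|M-M(Y)\|\to0$. The update (7) is Lipschitz on norm-bounded sets, uniformly in $n$. Induction shows that the iterates of $A$ and $Y$ differ by $o(1)$ at each fixed time, and that $a_T^{\max}=o(1)$ for each fixed $T$. This proves a).

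### B. Step 2: All Iterations

Apply Proposition 3. The constants $C$ below do not depend on $\zeta$ or $T$, and we take $T$ so large that $\kappa_T\le\epsilon$. For the matrix $M$, the reference $\bar z$ has forcing of norm at most $2\kappa_T$.

Let $\delta=z-\bar z$, and suppose that $z$ is in the tube up to a time $k\ge T$. By (10) with $j=0$,
$$\|\delta^{k+1}\|\le C(a_k^{\max}+\kappa_T).\tag{13}$$
Suppose the right side is at most $\epsilon$. Each forcing (12) is $C(a_i+a_i')$ times a $V$-input, and $\|\Pi_V\mathbf e_i\|=o(1)$. Moreover, $\langle\mathbf e_{k+1},D_{k+1}\mathbf e_{k+1}\rangle=\mathbb E\phi'_{k+1}+O(\epsilon)$ when $\theta\neq0$. Hence (10) and (11) give
$$\begin{aligned}\|\Pi_V\delta^{k+1}\|&\le\beta a_k+C(\zeta a_k^{\max}+\kappa_T),\\ a_{k+1}'&\le|\theta\,\mathbb E\phi_{k+1}'|\,a_k'+C(\zeta a_k^{\max}+\kappa_T).\end{aligned}$$

Let $\ell_k$ be a two-periodic sequence slightly above the slopes at infinity. By (2) and the periodicity of $\bar z$, we have $a_{k+1}\le\ell_{k+1}\|\Pi_V\delta^{k+1}\|+o(1)$, uniformly in $k\ge T$. Thus
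$$a_{k+1}\le\gamma_ka_k+C(\zeta a_k^{\max}+\kappa_T),\tag{14}$$
where $\gamma_k=\beta\ell_{k+1}$ is two-periodic and $\gamma_0\gamma_1<1$. For large $T$, the sequence $a_k'$ satisfies the same inequality with two-periodic gains $\gamma_k'$. Their product is less than one because $\theta^2|\mu|<1$.

Summing the two geometric recursions gives $a_{k+1}^{\max}\le C_2(\zeta a_k^{\max}+\kappa_T)$. Choose $\zeta\le1/(2C_2)$. Then choose $T$ so large that $a_k^{\max}\le2C_2\kappa_T$ makes (13) smaller than $\epsilon$. By induction, $z$ never leaves the tube, and $\sup_k\|\delta^k\|\le C\kappa_T$. Proposition 3a) yields $\sup_t\Delta_t\le C\kappa_T$. Since $T$ can be arbitrarily large, b) follows.

### C. Step 3: Convergence

For $m\ge1$, let $z'^k=z^{k+2m}$. By Step 2, both $z$ and $z'$ are in the tube from time $T-1$ onward. The sequence $z'$ solves (7) with its own forcing (12), plus an error caused by replacing $\phi_{k+2m}$ with $\phi_k$. Let $\eta_k$ be the supremum over $m$ of the norm of this error. At fixed $n$ the trajectory is bounded, so local uniform convergence gives $\eta_k\to0$.

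Now put $p^k=u^k-u'^k$, $a_k=\|\Pi_Vp^k\|$ and $a_k'=|\langle\mathbf e_k,p^k\rangle|$. Repeat Step 2 with $j=T$, using Lipschitz constants in place of slopes at infinity. This gives
$$a_{k+1}\le\gamma_ka_k+C\zeta\sum_{T\le i\le k}r^{k-i}(a_i+a_i')+Cr^{k-T}+C\sum_{T<i\le k+1}r^{k-i}\eta_i,$$
and likewise for $a_k'$. Choose $r_1<1$ larger than $r$, $\sqrt{\gamma_0\gamma_1}$ and $\sqrt{\gamma_0'\gamma_1'}$. Set
$$S_k=r_1^{k-T}+\sum_{T<i\le k}r_1^{k-i}\eta_i.$$
We have $S_i\le r_1^{i-k}S_k$ for $i\le k$. For small $\zeta$, induction therefore gives $a_k+a_k'\le CS_k$. Then (10) gives $\sup_m\|z^{k+2m}-z^k\|\le CS_k$, which tends to zero. If the nonlinearities are eventually constant and $T$ is large, then $\eta_k=0$ for $k>T$. This proves c). ∎

## V. Proofs of Theorems 2–4

### A. Proof of Theorem 2

We allow slightly more generality, to include Remark 1. Let $\|A'-Y\|\to0$, and obtain $A$ by adding $\beta+o(1)$ to one entry of $A'$, at an independent uniform position. Let $l_k$ be the column index of that entry for even $k$, and its row index for odd $k$. Let $z$ and $z'$ be the iterates of $A$ and $A'$. By (10) and induction, $\sup_k\|z'^k-\bar z^k\|\le C\kappa_T$ w.h.p.

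*A seed of positive probability.* Take $\Lambda_k=\beta c_k$ in Lemma 3, and let $\Sigma=\sum_kZ^k/\pi_k$. The variance of $\Sigma$ is analytic in $1/\beta$ on $|1/\beta|<\sqrt{\ell_f\ell_g}$, and it equals $\sigma_0^2>0$ at zero. We exclude its discrete zero set, so $\Sigma$ is a nondegenerate Gaussian variable.

The sum $\sum_kz'^k_{l_k}/\pi_k$ converges in law to $\Sigma$, asymptotically independently of the data at $l_0$ and $l_1$. Indeed, Proposition 2 and Step 1 handle finitely many terms, and $\sup_k\|z'^k\|\le C$ handles the tail.

Fix a large $K$. For every $R$, the following event has probability at least $2c_1(R)>0$ for large $n$: the data at both coordinates are bounded by $K$, and the sum exceeds $R$ in modulus. By Markov's inequality, $|z'^k_{l_k}|\le K''\Lambda^{k/2}$ for all $k$, except with probability $C/K''^2+o(1)$. Choose $K''$ to make this less than $c_1(R)$.

*Growth.* Work on both events. Put $x_k=z^k_{l_k}$, and suppose that $|x_k|\le c\sqrt n$ for all $k\le m$. Relative to $M(A')$, the forcing $F^{k+1}$ has one nonzero coordinate, equal to $(\beta+o(1))u^k_{l_k}$. If $c$ is small in terms of $\epsilon$, then (10) keeps $z$ in the tube up to time $m$.

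Apply (10) and (11) to $z$ and $z'$, with $V=\{l_0,l_1\}$. Together with (6), they give $x_1=n_1$ and
$$|x_{k+1}-\beta c_kx_k-n_{k+1}|\le C\zeta\max_{i\le k}|x_i|\quad(k<m),\qquad|n_k-z'^k_{l_k}|\le CK.$$
For $k>m$, set $n_k=z'^k_{l_k}$. Choose $R$ large in terms of $K$, so that $|\sum_kn_k/\pi_k|\ge1$. Then choose $K''$, and finally $\zeta$ from Lemma 3. We obtain $|x_m|\ge c'\Lambda^{3m/4}$, a contradiction when $m$ is a large multiple of $\log n$.

Some coordinate therefore exceeds $c\sqrt n$ by that time. The SE laws are Gaussian with bounded variances, so such a coordinate forces $\Delta_t\ge c''$. ∎

### B. Proof of Theorem 3

Let $s$ be the average of the entries of $w$. It is $\mathcal N(0,\sigma_W^2/n)$ and independent of $w-s\mathbf 1$. We condition on $w-s\mathbf 1$ and use it as the noise data. After $b^t$ is replaced by $b^t-s\mathbf 1$, the iterates solve (7) for $M(A^\circ)$ with
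$$F^{k+1}=\big(\theta\langle\mathbf e_k,u^k\rangle-s\,n_{k+1}\big)\mathbf e_{k+1},\qquad n_k=\mathbf 1\{k\text{ odd}\}.$$
Proposition 1 gives $\|A^\circ-Y\|\to0$. Fix a matrix for which the conclusions of Proposition 3 hold.

Call a value $s$ *quiet* if $|s|\le n^{-1/4}$ and $|\langle\mathbf e_k,u^k\rangle|\le c$ for all $k\le m$. For small $c$ and large $T$, (10) keeps every quiet trajectory in the tube up to time $m$.

Take two quiet values $s\ne s'$, and write the difference of their forcings as $E^k=(s'-s)x_k\mathbf e_k$. Then $x_1=1$ and $|(s-s')x_m|\le C$. By (10) and (11),
$$|x_{k+1}-\theta\,\mathbb E[\phi_k']\,x_k-n_{k+1}|\le C\zeta\max_{i\le k}|x_i|\qquad(k<m).$$
Take $\Lambda_k=\theta\,\mathbb E\phi_k'$. The sum $\sum_kn_k/\pi_k$ is analytic in $1/\theta$ on $|1/\theta|<\sqrt{|\mu|}$, and it equals one at zero. Outside its discrete zero set, Lemma 3 applies after rescaling. It gives $|s-s'|\le C\Lambda^{-3m/4}$.

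When $m$ is a large multiple of $\log n$, all quiet values thus lie in an interval of length $1/n$. The actual value of $s$ avoids this interval and satisfies $|s|\le n^{-1/4}$ w.h.p. Hence $|\langle\mathbf e_k,u^k\rangle|>c$ for some $1\le k\le m$. By balance, SE predicts zero for this Lipschitz average, so $\Delta_t\ge c'$ at the corresponding iteration. ∎

### C. Proof of Theorem 4

Let $p(s)=\mathbb P(|a|>s)$. If $s^4p(s)\to0$, then $\max|A_{ij}|\to0$ in probability. Proposition 1 gives $\|B\|\to0$, and Theorem 1b) applies.

Conversely, suppose that $\limsup s^4p(s)>c_0>0$ and that $\sup_t\Delta_t\to0$ in probability. Fix a large $R$. There are arbitrarily large $s$ with
$$s^4p(s)\ge c_0,\qquad p(s/R)\le2R^4p(s).$$
If the limit superior is finite, take $s$ along a sequence approaching it. Otherwise, take $s$ at which $s^4p(s)$ is at least half of its running supremum.

Along these values choose $n$ with $n^2p(s)\to c_0R^{-4}$. Then $s/\sqrt n\ge(1-o(1))R$. The following two events have probabilities bounded away from zero:

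- all $|\sqrt nA_{ij}|$ are at most $s/R$;
- exactly one exceeds $s$, and all others are at most $s/R$.

Let $A'$ and $A$ have the respective conditional laws. Couple them to differ in one entry, at a uniform position independent of $A'$, by an amount $\beta$. Statements that hold w.h.p. remain so under either conditioning. Both trajectories are therefore bounded in norm for all time, by a constant independent of $R$. We have $|\beta|\ge s/(2\sqrt n)\ge R/3$, and Proposition 1 gives $1+\|A'\|\le C|\beta|/R$.

The difference of the trajectories solves (8) with forcing at that entry. Its one-step maps have norm at most $C|\beta|/R$. With $l_k$ as before and $\chi^\circ_k=|u^k_{l_k}|$, condition (6) gives
$$\chi^\circ_{k+1}\ge c_*\Big(|\beta|\chi^\circ_k-|\beta|\sum_{i<k}(C|\beta|/R)^{k-i}\chi^\circ_i-|z'^{k+1}_{l_{k+1}}|\Big)-CK,$$
provided the data at $l_0,l_1$ are bounded by $K\ge1$.

For some $K$ independent of $R$, Markov's inequality gives probability bounded away from zero to the following event. The data are so bounded, $\chi^\circ_0\ge1/K$, and $|z'^k_{l_k}|\le K2^k$ for all $k$. On this event, for large $R$, induction yields $\chi^\circ_{k+1}\ge c_*|\beta|\chi^\circ_k/2\ge2\chi^\circ_k$. The trajectory is unbounded, a contradiction. ∎

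## VI. Conclusion

For smooth AMP with a strictly stable SE fixed point, stability on an independent ensemble is governed by two loop gains. They are $\|B\|^2\ell_f\ell_g$ for large entries and, for balanced recursions, $\theta^2|\mu|$ for the mean. Neither affects SE at a fixed iteration. Under the hypotheses of Theorems 2 and 3, each has critical value one. We do not treat the critical cases or the discrete exceptional sets. Unsmoothed soft thresholding, superlinear nonlinearities and fixed points with zero variance are also outside our assumptions.

## Appendix A: Proof of Proposition 1

Write $a_{ij}=\sqrt nA^\circ_{ij}$. Obtain $\sqrt nY_{ij}$ by centering and standardizing $a_{ij}\mathbf 1\{|a_{ij}|\le\log n\}$.

The entries of $A^\circ-B^\circ-Y$ are independent, are bounded by $2/\log n$, and have second moments $o(1/n)$. Their means are $O(n^{-1-\alpha/2}\log^{1+\alpha}n)$, so the matrix of means has vanishing norm. Lemma 1 gives $\mathbb E\|A^\circ-B^\circ-Y\|\to0$. It also gives $\mathbb E\|Y\|\le C$. Talagrand's convex concentration inequality then gives $\|Y\|\le C+1$ w.h.p.

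Each entry of $B^\circ$ is nonzero with probability at most $p=Cn^{-1-\alpha/2}\log^{2+\alpha}n$. The expected number of nonzero entries is therefore $o(n)$. Some row or column contains $m$ of them with probability at most $d(dp)^m$, which vanishes for $m>2/\alpha$. ∎

## Appendix B: Proposition 2 for a Gaussian Hybrid

Put $\nu=1/100$. Let $G$ have i.i.d. $\mathcal N(0,1/n)$ entries and be independent of $Y$. Let $S$ be a deterministic set of at most $n^{1-\nu}$ coordinates. The *hybrid* $M^S$ agrees with $M(Y)$ in the rows and columns indexed by $S$, and with $M(G)$ elsewhere.

In this appendix, $z,u,v,D,\omega$ refer to the AMP iterates of $G$ up to $z^{T+1}$. An event has *overwhelming probability* if, for every $\gamma<1$, it fails with probability at most $e^{-n^\gamma}$ for large $n$, uniformly in $S$. We write $X\approx X'$ if $\|X-X'\|$ is below each fixed tolerance with overwhelming probability.

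**Lemma 5.** *With the quantifiers of Proposition 2, the bounds (9) hold with overwhelming probability for all coefficients $\epsilon$-close to those along $(M^S,z)$. With overwhelming probability, $\|M^S\|\le C$ and Lemma 4 holds to any fixed tolerance. Moreover, $M^Su^k\approx M(G)u^k$ for $k\le T$.*

### Step 1: Concentration

The Wasserstein distance in Lemma 4 is Lipschitz in $G$ on $\{\|G\|\le C\}$, with a constant depending on $T$. By Gaussian concentration, it is below any fixed tolerance with overwhelming probability.

The limiting Gram matrices of the $u^k$ are invertible. Indeed, suppose $Z^k$ has positive conditional variance given the earlier fields and the data. By condition 3), $U^k$ is not a function of those variables. Hence $Z^{k+1}$ has positive conditional variance. The induction starts from $\mathbb EQ_0^2>0$.

Let $H=\Pi_{S^c}M(Y)\Pi_S$. For a unit vector $x$ supported on $S$, the coordinates of $Hx$ are independent, centered, and sub-Gaussian with parameter $C\log n$. On side $k$, outside $S$, their variance is $\|\Pi_{k-1}x\|^2$. Rosenthal's inequality bounds their moments of order $2+\alpha$.

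Condition on $G$. Bernstein's and Hoeffding's inequalities, with failure probability $\exp(-cn/\log^4n)$, and a net of size $9^{|S|}$ give
$$H^*FH\approx\operatorname{tr}(F)\,\Pi_{k-1}\Pi_S,\qquad H^*y\approx0,\qquad\Pi_SM(Y)\Pi_S\approx0.\tag{15}$$
Here $F$ is a bounded diagonal matrix on side $k$, $y$ is a vector of bounded norm, and both may depend on $G$.

The same argument bounds the average of $(Hx)_l^2\mathbf 1\{|(Hx)_l|>R\}$ by $CR^{-\alpha}$ on the net. Optimizing $R$ gives $\max_{|V|\le\epsilon n}\|\Pi_VH\|\le C\epsilon^c$. The assertions about $\|M^S\|$ and $M^Su^k$ follow from (15) and (2), since $M(G)u^k=z^{k+1}+\omega_ku^{k-1}$.

### Step 2: Conditioning

Let $P$ project onto the span of $u^0,\dots,u^T$. Define $\mathcal L_1=\mathcal L_1P$ by $\mathcal L_1u^k=z^{k+1}$.

Gaussian integration by parts and Step 1 give two identities. The first is
$$\mathcal L_1^*y\approx\sum_i\mathbb E_i[\partial_iy]\,u^{i-1},\tag{16}$$
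where $\partial_i$ differentiates in $z^i$. We use it for the coordinatewise functions $y=u^k$, $\phi_k'$, $\phi_k''$, $\phi_k'\phi_k''$ and $\phi_k'u^i$, with $i\equiv k$. The second is
$$\mathcal L_1^*F\mathcal L_1\approx\operatorname{tr}(F)\,P\Pi_{k-1}+\mathbb E_k[F'']\,u^{k-1}u^{k-1*}\tag{17}$$
for $F=D_k$ or $D_k^2$, viewed as a function of $z^k$. Both follow by taking inner products with the $u^j$, using $\mathbb EZ^{i+1}Z^{j+1}=\lim\langle u^i,u^j\rangle$ and the invertibility of the Gram matrices.

Write $M=M(G)$. Given the iterates, the law of $M$ is that of
$$MP+PM-PMP+P^\perp M(\tilde G)P^\perp,$$
where $\tilde G$ is an independent copy of $G$ [4, Lemma 10]. By (16), $\mathcal L_1^*u^k\approx\omega_ku^{k-1}$, so $MP\approx\mathcal L_1+\mathcal L_1^*P$. Consequently,
$$MP+PM-PMP\approx\mathcal L_1+\mathcal L_1^*.$$

### Step 3: The Free Model

Write $M(\tilde G)=\sqrt{d/n}\,(\Pi_0X\Pi_1+\Pi_1X\Pi_0)$, with $X$ a GOE matrix. Replacing $X$ by $\mathsf c+\mathsf c^*$ turns $M(\tilde G)$ into $\mathcal L_2+\mathcal L_2^*$, where
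$$\mathcal L_2=\sqrt{d/n}\,(\Pi_0\mathsf c\Pi_1+\Pi_1\mathsf c\Pi_0).$$
For every matrix $F$,
$$\mathcal L_2^*F\mathcal L_2=\operatorname{tr}(\Pi_0F)\Pi_1+\operatorname{tr}(\Pi_1F)\Pi_0.$$
In particular, $F\mathcal L_2\approx0$ if $F$ has bounded norm and rank $o(n)$. We regard a vector $y$ as the operator that inserts $y$ in the first tensor factor, normalized so that $y^*y'=\langle y,y'\rangle$.

Define
$$\mathcal L=(\mathcal L_1+\mathcal L_2P^\perp)\Pi_{S^c}+H.$$
Uniformly over unit vectors $x$ in the range of $P$, the empirical law of $\mathcal L_1x$ on each side is close to a centered Gaussian law of variance at most one. Also $|u^k_l|\le C(1+|z^k_l|+|\text{data}_l|)$. With Step 1, this gives, with overwhelming probability,
$$\|\mathcal L\|\le C,\qquad\|\Pi_V\mathcal L\|+\|\Pi_Vu^k\|\le\varpi(\epsilon)\quad(|V|\le\epsilon n,\ k\le T).\tag{18}$$
Here $\varpi(\epsilon)\to0$ as $\epsilon\to0$. Neither $C$ nor $\varpi$ depends on $T$.

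The same facts show that $\Pi_S\mathcal L_1$, $\Pi_S\mathcal L_2$ and $P\mathcal L_2$ are negligible. The free version of $M^S$ is therefore $\approx\mathcal L+\mathcal L^*$. In $\mathcal L^*F\mathcal L$, cross terms involving $\mathcal L_2$ vanish by the rank bound, and those between $\mathcal L_1$ and $H$ vanish by (15). Thus (16) holds with $\mathcal L$ in place of $\mathcal L_1$, and
$$\mathcal L^*F\mathcal L\approx\operatorname{tr}(F)\,\Pi_{k-1}+\mathbb E_k[F'']\,u^{k-1}u^{k-1*}.\tag{19}$$

### Step 4: Triangular Form

Put
$$X_k=D_{k+1}\mathcal L\Pi_k,\qquad K_k=\mathcal L^*D_k-u^{k-1}v^{k*},$$
$$\chi_k=\mathbb E_k[\phi_k'^2],\qquad\psi_k=\mathbb E_k[\phi_k'^2+\phi_k\phi_k''].$$
By (16) and (19), there are uniformly bounded scalars $\gamma_k,\gamma_k'$ such that
$$\begin{aligned}K_k\mathcal L&\approx\omega_k\Pi_{k-1},\\ X_{k-1}^*X_{k-1}&\approx\chi_k\Pi_{k-1}+\gamma_ku^{k-1}u^{k-1*},& X_{k-1}^*u^k&\approx\psi_ku^{k-1},\\ K_kK_k^*&\approx\chi_k\Pi_{k-1}+\gamma_k'u^{k-1}u^{k-1*},& K_ku^i&\approx\mathbb E_k[\phi_k'\phi_i']\,u^{i-1}.\end{aligned}\tag{20}$$
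The last identity is for $i\equiv k$, with right side zero when $i=0$. In the first identity, the two terms containing $\mathbb E_k\phi_k'''$ cancel. This is where the empirical Onsager coefficient is used.

For a solution of (8) in the free model, let $\varrho^k=\delta^k-\mathcal Lp^{k-1}$. The first identity in (20) makes the system triangular:
$$\varrho^{k+1}\approx K_k\varrho^k,\qquad p^k=X_{k-1}p^{k-1}+D_k\varrho^k.\tag{21}$$
The other identities, with the Cauchy–Schwarz inequality, give, up to negligible errors,
$$\begin{aligned}\|X_{k-1}\cdots X_j\|^2&\le\chi_k\|X_{k-2}\cdots X_j\|^2+C\prod_{j<i<k}\psi_i^2,\\ \|K_k\cdots K_j\|^2&\le\chi_j\|K_k\cdots K_{j+1}\|^2+C\prod_{m=1}^{k-j}\chi_{j+m}\chi_{j-m},\end{aligned}$$
where $\chi_i=0$ for $i\le0$. Now $\chi_k\chi_{k+1}\to\chi$ and $\psi_k\psi_{k+1}\to\psi$. Hence both products decay at every rate larger than $r_*$. Fix $r_0\in(r_*,r)$. By (21),
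$$\|J_{j,k}\|\le Cr_0^{k-j},\tag{22}$$
with $C$ independent of $j,k,T$.

Let $R_{j,k}y$ be the value of $\delta^k$ when $(\delta^{j+1},p^j)=(M_jy,y)$. We consider two starting conditions.

- Start in this way from a unit vector $y=\Pi_Vy$, with $|V|\le\epsilon_0n$. By (18), both $\varrho^{j+1}\approx\mathcal L^*y$ and $u^{j*}p^j$ are $O(\varpi(\epsilon_0))$.
- Start from $(\delta^j,p^{j-1})=(\mathbf e_j,0)$. Then $\varrho^{j+1}\approx K_j\mathbf e_j\approx0$ by (16), and $u^{j*}p^j=\langle u^j,D_j\mathbf e_j\rangle\approx0$ by balance.

In both cases, (21) gives $\delta^k=\mathcal LX_{k-2}\cdots X_jp^j+O(\varpi(\epsilon_0))$. Its restriction to $V$ is small by (18). By (16), $\mathcal L^*D_k\mathbf e_k$ is approximately a bounded multiple of $u^{k-1}$. By (20), $u^{k-1*}X_{k-2}\cdots X_j$ is approximately a bounded multiple of $u^{j*}$. Therefore
$$[R_{j,k}\Pi_Vy]_{V,k}\le C\varpi(\epsilon_0)\|y\|,\qquad[\Gamma_{j,k}\mathbf e_j]_{V,k}\le C\varpi(\epsilon_0).\tag{23}$$

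### Step 5: Return to Matrices

Condition on $Y$ and on the iterates of $G$. The quantities in (22) and (23) are controlled by norms of polynomials in $X$ and deterministic matrices. For $k-j\le k_0$, finitely many polynomials occur. Neither they nor the norm bounds on the deterministic matrices depend on $T$.

Given $\zeta_0>0$, Lemma 2 transfers each bound to $M^S$ with additive error $\zeta_0/2$. The failure probability is at most $e^{-cn}$, where $c=c(k_0,\zeta_0)$. There are at most $\exp(C\epsilon_0\log(1/\epsilon_0)n)$ sets $V$ of size at most $\epsilon_0n$. Choose $\epsilon_0$ small in terms of $k_0$ and $\zeta_0$. With overwhelming probability, (22) then holds with additive error $\zeta_0$, and (23) holds for all these sets with $\zeta_0$ in place of $C\varpi(\epsilon_0)$.

The entries of $v^j$ are bounded, so $\Gamma_{j,k}\Pi_V=R_{j,k}D_j\Pi_V+O_{k_0}(\sqrt{\epsilon_0})$. After decreasing $\epsilon_0$, we get $[\Gamma_{j,k}x]_{V,k}\le C\zeta_0$ for every $V$-input $x$.

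### Step 6: Nearby Coefficients

Let $\epsilon\le\epsilon_0/(k_0+2)$. Changes of size $\epsilon$ in $M_i,\omega_i,u^{i-1},v^i$ alter the quantities in (9) by $O_{k_0}(\epsilon)$. The same is true of the change of $D_k$ inside $[\cdot]_{V,k}$. Entries of $D_i$ that change by at most $\sqrt\epsilon$ contribute $O_{k_0}(\sqrt\epsilon)$. The remaining entries occupy at most $(k_0+1)\epsilon n$ coordinates, which we add to $V$.

It remains to treat changes $D_i'-D_i$ supported on $V$. Put $y^i=(D_i'-D_i)\delta^i$ and $s^k=(\delta^k,p^{k-1})$. In terms of the unperturbed propagators,
$$s^k=J_{j,k}s^j+\sum_{j\le i<k}J_{i+1,k}(M^Sy^i,y^i).$$
For a bounded initial state, $\|y^i\|=O_{k_0}(1)$. The sum contributes $\sum_iR_{i,k}y^i$ to $\delta^k$. By Step 5, it therefore contributes $O_{k_0}(\zeta_0)$ to $[\delta^k]_{V,k}$. This proves the second bound in (9), for small $\zeta_0$ and $\epsilon$.

It also gives $\|y^i\|\le2L\|\Pi_V\delta^i\|\le Cr_0^{i-j}+O_{k_0}(\zeta_0)$. Substituting in the display,
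$$\|s^k\|\le C(1+k-j)r_0^{k-j}+O_{k_0}(\zeta_0).$$
Take $\zeta_0$ and $\epsilon$ so small that all error terms are below $r^{k_0}$. The first bound in (9) follows, with $C_0$ independent of $k_0$, $\zeta$ and $T$. ∎

## Appendix C: Proof of Proposition 2

Fix $m$. Let $\mathcal C=\mathcal C_n$ be a deterministic family of tuples $(x^i,y^i)_{i\le m}$ of vectors in $\mathbb R^d$, with uniformly bounded norms. A matrix $M$ *realizes* $\mathcal C$ if some tuple satisfies $Mx^i=y^i$ for all $i$. It *$\kappa$-realizes* $\mathcal C$ if some tuple and some set $U$ with $|U|\le n^{1-\nu}$ satisfy
$$\|\Pi_{U^c}Mx^i-y^i\|<\kappa,\qquad\|\Pi_Ux^i\|<\kappa\qquad(i\le m).$$

**Lemma 6.** *Suppose that, for some fixed $\kappa\in(0,1)$, the hybrids $M^S$ fail to $\kappa$-realize $\mathcal C$ with overwhelming probability. Then w.h.p. $M(Y)$ does not realize $\mathcal C$.*

*Proof.* We may replace $\mathcal C$ by its closure. In any tuple, at most $Cn^{1-2\nu}$ coordinates carry an entry larger than $n^\nu$ in modulus.

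Fix $S$ with $|S|\le n^{1-\nu}$, and condition on the rows and columns of $M(Y)$ indexed by $S$. Let $\mathcal C_S$ consist of the tuples that are bounded by $n^\nu$ outside $S$ and satisfy $\Pi_S(M(Y)x^i-y^i)=0$ for all $i$. This family does not depend on the remaining entries. Suppose it is nonempty. Choose an $n^{-3}$-net $\mathcal N\subset\mathcal C_S$ in the maximum norm, with $\log|\mathcal N|\le Cn\log n$. Define
$$\Upsilon(t)=\frac{t^2}{1+n^{-4\nu}t^2},\qquad\mathcal E=\sum_{i,l}\Upsilon\big((Mx^i-y^i)_l\big),\qquad\Phi(M)=n^{-\nu}\log\sum_{\mathcal N}e^{-n^\nu\mathcal E}.$$
Then $-\min_{\mathcal N}\mathcal E\le\Phi\le-\min_{\mathcal N}\mathcal E+Cn^{1-\nu}\log n$.

With respect to one unconditioned entry, the first three derivatives of $\mathcal E$ are $O(n^{3\nu})$. The $q$th derivative of $\Phi$ is therefore $O(n^{4\nu q})$ for $q\le3$. As a function $\Psi(x)$ of that entry, $e^\Phi$ satisfies
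$$|\Psi''(0)|\le Cn^{8\nu}\Psi(0),\qquad|\Psi'''(x)|\le Cn^{12\nu}e^{Cn^{4\nu}|x|}\Psi(0).$$
Whether the entry comes from $Y$ or from $G$, Taylor's formula gives
$$\mathbb E\Psi=\Psi(0)+\frac{\Psi''(0)}{2n}+O(n^{12\nu-3/2}\log n)\,\Psi(0).$$
Replacing the $O(n^2)$ entries one at a time, we obtain
$$\mathbb Ee^{\Phi(M(Y))}\le\exp(Cn^{1/2+12\nu}\log n)\,\mathbb Ee^{\Phi(M^S)}.\tag{24}$$

If $M(Y)$ realizes $\mathcal C_S$, then $\Phi(M(Y))\ge-1$.

If $\min\mathcal E\le\kappa^2n/8$ for $M^S$, then $M^S$ $\kappa$-realizes $\mathcal C$. To see this, let $U$ be the set on which some residual exceeds $n^{2\nu}$ in modulus. Then $|U|\le n^{1-4\nu}$ and $U\cap S=\emptyset$. The vectors of the tuple have norm at most $n^{-\nu}$ on $U$, and the residuals have norm at most $\kappa/2$ outside $U$.

Apply Markov's inequality and (24), and average over the conditioned entries. The probability that $M(Y)$ realizes $\mathcal C_S$ is at most
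$$e^{Cn^{1-\nu}\log n}\big(e^{-\kappa^2n/8}+e^{-n^{1-\nu/2}}\big).$$
A union bound over the at most $e^{Cn^{1-\nu}\log n}$ sets $S$ finishes the proof. ∎

Take $C_0,\zeta,\epsilon$ from Lemma 5. Fix $T$, a window $[j,k]$, and a tolerance for SE. Call a matrix $Y'$ with $\|Y'\|\le C$ *bad* in either of two cases:

- its iterates violate that tolerance;
- some coefficients $\epsilon/4$-close to those along its trajectory violate (9) on $[j,k]$, with constants $2C_0$ and $2\zeta$.

For a bad matrix, record its vectors $u^i$ for $i\le T$. In the second case, also record the vectors $p^i,\delta^i$ of a solution of (8) that witnesses the violation, starting from a unit state or a $V$-input. Pair every recorded vector with its image under $M(Y')$. Let $\mathcal C$ be the family of all tuples obtained from bad matrices, padded with zeros. It is deterministic and has bounded norms.

Work on the event of Lemma 5, and suppose that $M^S$ $\kappa$-realizes a tuple coming from $Y'$. Implied constants below may depend on $T$. For every recorded vector $x$,
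$$M(Y')x=\Pi_{U^c}M^Sx+O(\kappa).$$
By Lemma 5 and (2), $\Pi_{U^c}M^Su^i(G)\approx M(G)u^i(G)$, uniformly in $U$. Induction shows that the iterates of $Y'$ and $G$ differ by $O(\kappa)$. For small $\kappa$, this rules out the first case.

In the second case, let $M_i',D_i'$ be among the violating coefficients. Replace them by
$$M_i''=M^S+M_i'-M(Y'),\qquad D_i''=\Pi_{U^c}D_i',$$
and keep the other coefficients. For small $\kappa$, the new sequence is $\epsilon$-close to the one in Lemma 5.

Put $\tilde\delta^j=\delta^j$ and $\tilde\delta^{i+1}=\delta^{i+1}+\Pi_UM^Sp^i$. Then $D_i''\tilde\delta^i=p^i+O(\kappa)$. Also $\langle v^i,\tilde\delta^i-\delta^i\rangle=o(1)$, because $v^i$ has bounded entries and $|U|=o(n)$. Thus $\tilde\delta$ solves the new system up to errors $O(\kappa)$, from the same initial state.

Finally, $\delta^k=\Pi_{U^c}\tilde\delta^k+O(\kappa)$. Lemma 5 therefore bounds the two quantities in (9) by $C_0r^{k-j}+O(\kappa)$ and $\zeta+O(\kappa)$. For small $\kappa$, this rules out the second case.

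By Lemma 6, $Y$ is not bad w.h.p. There are finitely many windows, and renaming the constants gives Proposition 2. ∎

## Appendix D: Proof of Proposition 3

Let $Z,Z'$ be centered jointly Gaussian variables with equal variance and correlation $c$. The Hermite expansion and the inequality $1-c^m\le m(1-c)$ give
$$\mathbb E(\phi(Z)-\phi(Z'))^2\le\mathbb E[\phi'(Z)^2]\,\mathbb E(Z-Z')^2.$$
The variances and the nonlinearities converge, so $d_k=\mathbb E(Z^{k+2}-Z^k)^2$ satisfies $d_{k+1}\le\chi_kd_k+o(1)$. Since $\chi<1$, we get $d_k\to0$.

Fix $k_0$. By the SE assertion of Proposition 2, iterates of $Y$ of equal parity in $[T-k_0-3,T]$ are w.h.p. within a distance that vanishes as $T\to\infty$. The same holds for the effect of replacing their nonlinearities, or the first two derivatives, by those at any later time of equal parity. To check this, apply SE and dominated convergence to the supremum of these differences, which is a Lipschitz function.

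Comparing with the last two equations of the true recursion proves a), for suitable $\kappa_T\to0$. It also controls the coefficients along $\bar z$. Every window of length at most $k_0$ is $\kappa_T$-close to a window along the true iterates in $[1,T]$, shifted by an even number of steps.

Choose $r_*<r_1<r_2<r<1$, and take $C_0\ge1$ from Proposition 2 for the rate $r_1$. Note that $[y]_{V,k}\le(1+L)\|y\|$. Choose $k_0$ such that
$$C_0r_1^{k_0}\le r_2^{k_0},\qquad2(1+L)C_0(r_2/r)^{k_0}\le\zeta.$$
Apply Proposition 2 with tolerance $\zeta r^{k_0}$. For large $T$, its bounds hold on every window, for all coefficients sufficiently close to those along $\bar z$.

Multiplying over consecutive windows gives $\|J_{i,k}\|\le C_0r_2^{k-i}$ for all $i<k$. The bound (11) follows from (9) when $k-i\le k_0$, and from this norm bound otherwise.

Finally, subtract two solutions of (7), and let $\delta=z-z'$. The result is exactly (8) with forcing $E^{k+1}$. Its coefficients are $M$, the number $\omega_k$ of $z$, the vector $u'^{k-1}$, and
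$$D_k=\operatorname{diag}\int_0^1\phi_k'(z'^k+s\delta^k)\,ds,\qquad v^k=\int_0^1\phi_k''(z'^k+s\delta^k)\,ds.$$
In a tube of radius $\epsilon$, these are $C\epsilon$-close to the coefficients along $\bar z$. Taking $\epsilon$ small and applying Duhamel's formula proves b). ∎

## Appendix E: Proof of Lemma 3

We have $|\pi_k/\pi_i|\ge c\Lambda^{k-i}$ for $i\le k$. Put $y_k=x_k/\pi_k$. Then
$$\Big|y_{k+1}-y_k-\frac{n_{k+1}}{\pi_{k+1}}\Big|\le C\zeta\max_{i\le k}\Lambda^{i-k}|y_i|,\qquad\Big|\frac{n_k}{\pi_k}\Big|\le CK'\Lambda^{-k/2}.$$
Let $\gamma=1-\Lambda^{-1/4}$, and choose $k_1$ with $\sum_{k>k_1}CK'\Lambda^{-k/2}\le\gamma/4$. For small $\zeta$, we have $|y_{k_1}|\ge1/2$ and $|y_i|\le CK'$ for $i\le k_1$.

We claim that $|y_{k+1}|\ge\Lambda^{-1/4}|y_k|$ for $k_1\le k<m$. Suppose this holds at all earlier steps. Then $|y_k|\ge\frac12\Lambda^{-(k-k_1)/4}$, so $|n_{k+1}/\pi_{k+1}|\le\gamma|y_k|/2$. The remaining error is at most $C\zeta K'|y_k|$, which is at most $\gamma|y_k|/2$ for small $\zeta$. This proves the claim. Hence $|x_m|=|\pi_my_m|\ge c\Lambda^{3m/4}$. ∎
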